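\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\title{A Note on Sparsification by Frames\\ When the Noise Level Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual error bounds for $\ell_1$-analysis recovery assume that the decoder is given a bound $\varepsilon$ on the noise. We show that for Gaussian measurements one may take $\varepsilon=0$, whatever the tight frame, provided that each coefficient is weighted by the length of its frame vector. With $n$ measurements in dimension $p\ge 2n$, sparse signals are then recovered with error at most $30\|z\|_2$ for every noise vector $z$. For noise chosen independently of the measurements, the squared error is asymptotically at most $\frac{p}{p-n}\|z\|_2^2$, while no decoder that fits the data can improve on $\frac{n}{p-n}\|z\|_2^2$. Without the weights, the worst amplification of the noise has the order of the ratio between the longest and shortest frame vectors.
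\end{abstract}

Suppose that a signal $\beta\in\R^p$ is observed through
\[
y=\Phi\beta+z,
\]
where $\Phi\in\R^{n\times p}$ and $z$ is noise. Let $D\in\R^{p\times d}$ be a tight frame, always normalized by $DD^*=I$, with nonzero columns $D_1,\dots,D_d$. When $D^*\beta$ is nearly sparse, $\beta$ is commonly estimated by
\begin{equation}\label{eq:plain}
\hat\beta\in\mathop{\rm argmin}_{\gamma\in\R^p}\|D^*\gamma\|_1\quad\mbox{subject to}\quad\|y-\Phi\gamma\|_2\le\varepsilon .
\end{equation}
Cand\`es, Eldar, Needell and Randall \cite{CENR} proved that if $\|z\|_2\le\varepsilon$ and $\Phi$ has a small restricted isometry constant adapted to $D$ (D-RIP), then
\[
\|\hat\beta-\beta\|_2\le C_0\varepsilon+C_1\frac{\|D^*\beta-(D^*\beta)_{\max(k)}\|_1}{\sqrt k}.
\]
Here $v_{\max(k)}$ keeps the $k$ entries of $v$ of largest magnitude. Baker \cite{Baker} showed that $\delta_{2k}<\frac23$ is sufficient, and Zhang and Li \cite{ZL} reached the sharp condition $\delta_{2k}<\frac{\sqrt2}{2}$. Gaussian matrices are treated directly in \cite{KR,GKM}.

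The frame in the theorem of \cite{Baker} is an arbitrary tight one, but the decoder has to know $\varepsilon$. We ask which tight frames still work when $\varepsilon$ is too small, and in particular when $\varepsilon=0$.

For an orthonormal basis and Gaussian $\Phi$, Wojtaszczyk \cite{Woj} proved that $\varepsilon=0$ is safe: the bound above holds with $\|z\|_2$ in place of $\varepsilon$. Brugiapaglia and Adcock \cite{BA} covered all $\varepsilon$. Foucart \cite{Fou} extended Wojtaszczyk's theorem to Weibull matrices. He also considered redundant dictionaries, but for the inequality constrained program. The results for bases rest on the {\sl quotient property}: each $z$ equals $\Phi x$ for some $x$ with $\|x\|_1\le C\sqrt{n/\log(ep/n)}\,\|z\|_2$. As we shall see, the analogous property is false for frames.

The answer depends on something that the D-RIP does not detect. If a column $D_i$ is replaced by $M$ copies of $D_i/\sqrt M$, then the frame stays tight and all D-RIP constants stay the same, yet the objective in (\ref{eq:plain}) changes. The following objective does not change.

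\begin{definition}
For $x\in\R^p$ and a positive integer $k$, set
\[
N(x)=\sum_{i=1}^d\|D_i\|_2\,|\langle D_i,x\rangle|,\qquad
\sigma_k(x)=\min_T\sum_{i\notin T}\|D_i\|_2\,|\langle D_i,x\rangle|,
\]
where the minimum is over the sets $T$ with $\sum_{i\in T}\|D_i\|_2^2\le k$. The weighted analysis program is
\begin{equation}\label{eq:weighted}
\hat\beta\in\mathop{\rm argmin}_{\gamma\in\R^p}N(\gamma)\quad\mbox{subject to}\quad\|y-\Phi\gamma\|_2\le\varepsilon .
\end{equation}
\end{definition}

Since $\|D_i\|_2\le1$, we have $\sigma_k(\beta)\le\|D^*\beta-(D^*\beta)_{\max(k)}\|_1$. For an equal-norm frame, (\ref{eq:plain}) and (\ref{eq:weighted}) are the same program. From now on $\Phi=G/\sqrt n$, where $G$ has independent standard normal entries. Our main result is that (\ref{eq:weighted}) needs no information about the noise, for any tight frame.

\begin{theorem}\label{thm:uniform}
Let $D$ be any tight frame, let $p\ge2n$, and let $n\ge200\,k\log(4p/n)$. With probability at least $1-32e^{-n/1600}$, for all $\beta$, all $z$ and all $\varepsilon\ge0$, every solution of (\ref{eq:weighted}) satisfies
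\[
\|\hat\beta-\beta\|_2\le30\max\{\varepsilon,\|z\|_2\}+\frac{\sigma_k(\beta)}{\sqrt k}.
\]
\end{theorem}

When the noise does not depend on $\Phi$, the error can be located much more precisely.

\begin{theorem}\label{thm:fixed}
For every tight frame $D$ and every $n<p$ there is a number $R=R(D,n)$, given by (\ref{eq:R}) below, such that
\begin{equation}\label{eq:window}
\frac{n}{p-n}\le R\le\frac{n}{p-n}+1
\end{equation}
and the following statements hold.
\begin{enumerate}
\item For $0<\rho<1$ and $\tau>0$ there are $c,C>0$, depending only on $\rho$ and $\tau$, with this property. Let $n\le\rho p$ and $k\log(p/n)\le cn$, and fix $z$. With probability at least $1-Ce^{-cn}$, for all $\beta$ with $\sigma_k(\beta)=0$, every solution of (\ref{eq:weighted}) with $\varepsilon=0$ satisfies
\[
(R-\tau)\|z\|_2^2\le\|\hat\beta-\beta\|_2^2\le(R+\tau)\|z\|_2^2 .
\]
\item There are absolute constants $n_0$ and $R_0>\frac23$ such that, whenever $n\ge n_0$ and $p\ge6n$, some equal-norm tight frame has $R\ge R_0$.
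\end{enumerate}
\end{theorem}

The last theorem determines the cost of leaving out the weights. Write $\kappa(D)=\max_i\|D_i\|_2/\min_i\|D_i\|_2$.

\begin{theorem}\label{thm:plain}
Under the assumptions of theorem \ref{thm:uniform}, and with the same probability, for all $\beta,z,\varepsilon$ every solution of (\ref{eq:plain}) satisfies
\[
\|\hat\beta-\beta\|_2\le30\,\kappa(D)\max\{\varepsilon,\|z\|_2\}+\frac{\|D^*\beta-(D^*\beta)_{\max(k)}\|_1}{\sqrt k}.
\]
Conversely, fix an integer $\kappa\ge5$. For all $n$ and $p\ge2n$ there is a tight frame with $\kappa(D)=\kappa$ for which the following holds with probability tending to $1$ as $n\to\infty$. For $\beta=0$, $\varepsilon=0$ and some $z\ne0$, every solution of (\ref{eq:plain}) has $\|\hat\beta-\beta\|_2\ge\frac{\kappa}{20}\|z\|_2$.
\end{theorem}

Three remarks are in order. First, every $\hat\beta$ with $\Phi\hat\beta=y$ has error at least that of the shortest solution of $\Phi h=z$, whose squared length concentrates at $\frac n{p-n}\|z\|_2^2$ (see \cite{MVSS}). Thus (\ref{eq:weighted}) is asymptotically within one unit of noise energy of the best decoder that fits the data, regardless of the redundancy and coherence of $D$. By part 2, the $1$ in (\ref{eq:window}) cannot be lowered to $\frac23$. We do not know the best constant between these two values.

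Second, for a basis Wang, Donhauser and Yang \cite{WDY} showed that the squared error is about $\|z\|_2^2/\log(p/n)$ in a wide range with $p\gg n$. Part 2 shows that this decay is lost for redundant frames. Interpolation in general norms is studied in \cite{KZSS}, and through the geometry of the unit ball in \cite{KB,KP}. Our proofs use the two step scheme of \cite{Woj,KZSS,WDY}: bound the cost of fitting the noise, then control all vectors of that cost. The new ingredient is lemma \ref{lem:profile}(d), which makes the two steps match for every frame.

Third, one can also avoid estimating the noise by changing to a penalized program with a suitable parameter, such as the square-root lasso \cite{BCW}. Our concern is the constrained program itself, which has no parameter at all when $\varepsilon=0$. The proofs are specific to Gaussian matrices.

We shall use some standard Gaussian facts, found in \cite{Led}. Let $g\in\R^p$ and $\xi\in\R^n$ be independent standard Gaussian vectors, and put
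\[
Q(s)=\P(g_1>s),\qquad b=\sqrt{\pi/2}=1/\E|g_1| .
\]
The Gaussian isoperimetric inequality says that the closed $t$-neighborhood of a Borel set of measure at least $1-Q(s)$ has measure at least $1-Q(s+t)$. A $1$-Lipschitz function $f\ge0$ of a standard Gaussian vector has variance at most $1$ and satisfies $\P(|f-\E f|\ge u)\le2e^{-u^2/2}$. Consequently
\begin{equation}\label{eq:conc}
\P\big(|f-(\E f^2)^{1/2}|\ge u\big)\le4e^{-u^2/4}\qquad(u>0).
\end{equation}
We also need Gordon's comparison inequality \cite{Gor}, in the form given in \cite{TOH}.

\begin{lemma}\label{lem:gordon}
Let $X\subset\R^p$ and $Y\subset\R^n$ be compact, and let $F$ be continuous on $X\times Y$. Put
\[
\mathcal A(x,e)=\|x\|_2\langle\xi,e\rangle+\|e\|_2\langle g,x\rangle+F(x,e).
\]
Then
\[
\P\Big(\min_{x\in X}\max_{e\in Y}\big\{\langle e,Gx\rangle+F(x,e)\big\}<0\Big)
\le2\,\P\Big(\min_{x\in X}\max_{e\in Y}\mathcal A(x,e)\le0\Big).
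\]
By transposition, the same holds with $\min_{e}\max_{x}$ on both sides.
\end{lemma}

In all our applications $Y$ is the unit sphere of $\R^n$. The next lemma is a short consequence of isoperimetry.

\begin{lemma}\label{lem:moment}
If $f:\R^p\to\R$ is odd and $1$-Lipschitz, then $\E f(g)^2\le b\,\E|f(g)|$.
\end{lemma}

\begin{proof}
Let $H(v)=\P(f(g)>v)$ for $v\ge0$. The $t$-neighborhood of $\{f\le v\}$ lies in $\{f\le v+t\}$, so $H(v)\le Q(s)$ implies $H(v+t)\le Q(s+t)$. Since $f$ is odd, $H(0)\le Q(0)$, and therefore $H\le Q$.

If $H(v)>0$, write $H(v)=Q(s)$ with $s\ge v$. As $Q$ is log-concave,
\[
\frac{H(v+t)}{H(v)}\le\frac{Q(s+t)}{Q(s)}\le\frac{Q(v+t)}{Q(v)}\qquad(t\ge0).
\]
Hence $H/Q$ is nonincreasing on $[0,\infty)$. The factor $2v-b$ changes sign at $b/2$, so
\[
\E f^2-b\,\E|f|=2\int_0^\infty(2v-b)H(v)\,dv\le\frac{H(b/2)}{Q(b/2)}\cdot2\int_0^\infty(2v-b)Q(v)\,dv .
\]
The last factor equals $\E g_1^2-b\,\E|g_1|=0$.
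\end{proof}

We apply this to the frame analogue of soft thresholding. Put $w_i=\|D_i\|_2^2$ and $u_i=D_i/\|D_i\|_2$. Then
\begin{equation}\label{eq:tight}
\sum_iw_i=p,\qquad\sum_iw_i\langle u_i,x\rangle^2=\|x\|_2^2,\qquad\sum_iw_i|\langle u_i,x\rangle|=N(x).
\end{equation}
The point of weighting the objective is that the last two sums carry the same weights. The norm $N$ is the support function of the symmetric convex body
\[
Z=\Big\{\sum_iw_is_iu_i:\ |s_i|\le1\Big\}.
\]
For $\lambda\ge0$ let $P_\lambda g$ be the point of $\lambda Z$ nearest to $g$, and write
\[
S_\lambda=g-P_\lambda g,\qquad\Delta_\lambda=\|S_\lambda\|_2 .
\]
As a function of $g$, the residual $S_\lambda$ is odd. It is $1$-Lipschitz, like the residual of any projection onto a closed convex set. Since $P_\lambda g$ maximizes $\langle\cdot,S_\lambda\rangle$ on $\lambda Z$, we have
\begin{equation}\label{eq:dual}
\langle g,x\rangle-\lambda N(x)\le\langle S_\lambda,x\rangle\quad\mbox{for all $x$, with equality at }x=S_\lambda .
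\end{equation}
In particular,
\begin{equation}\label{eq:Delta}
\Delta_\lambda=\max_{\|x\|_2\le1}\big\{\langle g,x\rangle-\lambda N(x)\big\}.
\end{equation}
Finally, define
\[
\psi(\lambda)=\E\Delta_\lambda^2,\quad m(\lambda)=\sqrt{\psi(\lambda)},\quad a(\lambda)=\E N(S_\lambda),\quad\nu(\lambda)=\E\langle g,S_\lambda\rangle .
\]

\begin{lemma}\label{lem:profile}
For every tight frame these four functions are positive and continuous on $[0,\infty)$, with $\psi(0)=\nu(0)=p$. Moreover:
\begin{enumerate}
\item[(a)] $\psi'=-2a$, and $m$ is convex;
\item[(b)] $\nu(\lambda)=\psi(\lambda)+\lambda a(\lambda)$ and $p(1-\lambda/b)\le\nu(\lambda)\le\sqrt p\,m(\lambda)$;
\item[(c)] $\psi(\lambda)\le p\,e^{-\lambda^2/2}$;
\item[(d)] $\psi(\lambda)\le b\,a(\lambda)$, and so $m(\lambda+s)\le e^{-s/b}m(\lambda)$ for all $s\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $S_\lambda$ is continuous in $\lambda$ and $\|S_\lambda\|_2\le\|g\|_2$, so continuity follows by dominated convergence. Since $Z$ is bounded, $\psi$ and $a$ are positive. Positivity of $\nu$ will follow from (b).

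(a) Using (\ref{eq:dual}) first at $\mu$ and then at $\lambda$,
\begin{align*}
\Delta_\mu^2\ge2\langle S_\mu,S_\lambda\rangle-\Delta_\lambda^2
&\ge2\langle g,S_\lambda\rangle-2\mu N(S_\lambda)-\Delta_\lambda^2\\
&=\Delta_\lambda^2-2(\mu-\lambda)N(S_\lambda).
\end{align*}
Take expectations, and also exchange $\lambda$ and $\mu$. The difference quotient of $\psi$ then lies between $-2a(\lambda)$ and $-2a(\mu)$, which gives $\psi'=-2a$. By (\ref{eq:Delta}), $\Delta_\lambda$ is nonnegative and convex in $\lambda$, so its $L^2$ norm $m$ is convex.

(b) The identity is the equality case of (\ref{eq:dual}), and the upper bound is the Cauchy--Schwarz inequality. For the lower bound,
\[
\nu(\lambda)=p-\E\langle g,P_\lambda g\rangle\ge p-\lambda\,\E N(g)=p-\lambda p/b .
\]

(c) We clip the frame coefficients of $g$, a device also used in \cite{GKM}. Write $\langle u_i,g\rangle=c_i+r_i$ with $|c_i|\le\lambda$ and $|r_i|=(|\langle u_i,g\rangle|-\lambda)_+$. Then $g=\sum_iw_i(c_i+r_i)u_i$ and $\sum_iw_ic_iu_i\in\lambda Z$. As $D$ has operator norm $1$,
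\[
\Delta_\lambda^2\le\Big\|\sum_i\sqrt{w_i}\,r_iD_i\Big\|_2^2\le\sum_iw_ir_i^2 .
\]
It remains to note that $\E r_i^2=\sqrt{2/\pi}\int_0^\infty t^2e^{-(t+\lambda)^2/2}dt\le e^{-\lambda^2/2}$.

(d) Each $\langle u_i,S_\lambda\rangle$ is an odd $1$-Lipschitz function of $g$. By (\ref{eq:tight}) and lemma \ref{lem:moment},
\[
\psi(\lambda)=\sum_iw_i\,\E\langle u_i,S_\lambda\rangle^2\le b\sum_iw_i\,\E|\langle u_i,S_\lambda\rangle|=b\,a(\lambda).
\]
By (a) this says that $(\log m)'=-a/\psi\le-1/b$.
\end{proof}

Our examples are built from the following well known observation.

\begin{lemma}\label{lem:flat}
For each $\ell$ there are $M$ and orthogonal matrices $U_1,\dots,U_M$ such that the tight frame $W=M^{-1/2}[U_1,\dots,U_M]$ of $\R^\ell$ has weighted norm
\[
N_W(x)=\frac1M\sum_{j=1}^M\|U_j^*x\|_1\ge\frac{\sqrt\ell}{b}\|x\|_2\qquad\mbox{for all }x\in\R^\ell .
\]
\end{lemma}

\begin{proof}
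For a Haar distributed $U$ and a unit vector $x$, we have $\E\|U^*x\|_1=\ell/(b\,\E\|g'\|_2)>\sqrt\ell/b$, where $g'$ is standard Gaussian in $\R^\ell$. The averages over independent $U_j$ are all $\sqrt\ell$-Lipschitz in $x$, so the law of large numbers holds uniformly on the sphere.
\end{proof}

Take $D=W$ with $\ell=p$. With high probability $\|\Phi\|\le3\sqrt{p/n}$, and then $\Phi x=z$ forces $N(x)\ge\sqrt n\,\|z\|_2/(3b)$. The logarithmic gain in the quotient property is therefore absent for this frame, and pairing the worst quotient bound with the worst null space bound would lose a factor $\sqrt{\log(p/n)}$. We avoid the loss by showing that for each individual frame the two bounds hold at comparable scales.

We will also use the weighted form of the usual cone inequality:
\begin{equation}\label{eq:cone}
N(\beta+h)\le N(\beta)+t\quad\Longrightarrow\quad N(h)\le t+2\sqrt k\,\|h\|_2+2\sigma_k(\beta).
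\end{equation}
To see it, let $T$ attain $\sigma_k(\beta)$ and split $N=N_T+N_{T^C}$ accordingly. The triangle inequality gives $N_{T^C}(h)\le t+N_T(h)+2N_{T^C}(\beta)$, and $N_T(h)\le\sqrt k\,\|h\|_2$ by (\ref{eq:tight}) and Cauchy--Schwarz.

We can now prove the three theorems.

\begin{proof}[Proof of theorem \ref{thm:uniform}]
The function $m$ decreases continuously from $\sqrt p\ge\sqrt{2n}$ to $0$. Choose $\lambda_0<\lambda_1$ with
\[
m(\lambda_0)=\tfrac{11}{10}\sqrt n,\qquad m(\lambda_1)=\tfrac12\sqrt n .
\]
Parts (b), (d) and (c) of lemma \ref{lem:profile} give, in this order,
\[
\lambda_0\ge b\Big(1-\frac{11}{10\sqrt2}\Big)>\frac b5,\qquad
\lambda_1-\lambda_0\le b\log\frac{11}5<\frac{4b}5,\qquad
\lambda_1^2\le2\log\frac{4p}n .
\]
Thus
\begin{equation}\label{eq:scales}
\lambda_1\le5\lambda_0\qquad\mbox{and}\qquad\frac{\lambda_1}{\sqrt n}\le\frac1{10\sqrt k}.
\end{equation}
For $j=0,1$ let $\mathcal E_j$ be the event that both $|\Delta_{\lambda_j}-m(\lambda_j)|$ and $|\|\xi\|_2-\sqrt n|$ are less than $\sqrt n/20$. By (\ref{eq:conc}) it fails with probability at most $8e^{-n/1600}$. We apply lemma \ref{lem:gordon} twice, with $X$ the unit sphere.

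First take $F=-\lambda_0N(x)$ and the order $\min_e\max_x$. On $\mathcal E_0$, the choice $x=S_{\lambda_0}/\Delta_{\lambda_0}$ gives $\mathcal A(x,e)\ge\Delta_{\lambda_0}-\|\xi\|_2>0$ for every $e$. So, except with probability $16e^{-n/1600}$, the convex set $G\{x:N(x)\le1\}$ has support function at least $\lambda_0$ on the unit sphere. It then contains the ball of radius $\lambda_0$, which means that
\begin{equation}\label{eq:quot}
\mbox{every $z'\in\R^n$ equals $\Phi x$ for some $x$ with }N(x)\le\frac{\sqrt n}{\lambda_0}\|z'\|_2 .
\end{equation}

Next take $F=\lambda_1N(x)-\frac25\sqrt n$ and the order $\min_x\max_e$. On $\mathcal E_1$, (\ref{eq:Delta}) gives $\max_e\mathcal A(x,e)\ge\|\xi\|_2-\Delta_{\lambda_1}-\frac25\sqrt n>0$ for every $x$. So, except with probability $16e^{-n/1600}$,
\begin{equation}\label{eq:null}
\frac25\|x\|_2\le\|\Phi x\|_2+\frac{\lambda_1}{\sqrt n}N(x)\qquad\mbox{for all }x\in\R^p .
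\end{equation}

Assume (\ref{eq:quot}) and (\ref{eq:null}), and put $h=\hat\beta-\beta$. Choose $z'$ with $\|z-z'\|_2\le\varepsilon$ and $\|z'\|_2=(\|z\|_2-\varepsilon)_+$, and take $x$ from (\ref{eq:quot}). Then $\beta+x$ is feasible, so $N(\beta+h)\le N(\beta)+N(x)$. By (\ref{eq:cone}),
\begin{equation}\label{eq:Nh}
N(h)\le N(x)+2\sqrt k\,\|h\|_2+2\sigma_k(\beta).
\end{equation}
Also $\|\Phi h\|_2\le\varepsilon+\|z\|_2$. Substituting in (\ref{eq:null}) and using (\ref{eq:scales}), we obtain
\begin{equation}\label{eq:final}
\frac25\|h\|_2\le\varepsilon+\|z\|_2+5(\|z\|_2-\varepsilon)_++\frac15\|h\|_2+\frac{\sigma_k(\beta)}{5\sqrt k}.
\end{equation}
The first three terms on the right sum to at most $6\max\{\varepsilon,\|z\|_2\}$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:fixed}]
We have $\nu(0)=p>n$, and $\nu(\lambda)\to0$ as $\lambda\to\infty$ by lemma \ref{lem:profile}(b),(c). Let $\lambda_*>0$ be the smallest solution of $\nu(\lambda)=n$. Write $\psi_*,m_*,a_*$ for the values at $\lambda_*$, and define
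\begin{equation}\label{eq:R}
R=\frac{\psi_*}{n-\psi_*}=\frac{\psi_*}{\lambda_*a_*}.
\end{equation}
Lemma \ref{lem:profile}(b) gives $\psi_*\ge n^2/p$ and $\lambda_*\ge b(1-n/p)$. The first inequality yields $R\ge n/(p-n)$. The second, together with lemma \ref{lem:profile}(d), yields $R\le b/\lambda_*\le p/(p-n)$. This proves (\ref{eq:window}). From $\psi_*\ge n^2/p$ and lemma \ref{lem:profile}(c) we also get
\begin{equation}\label{eq:lambdastar}
\lambda_*^2\le4\log(p/n).
\end{equation}

We turn to part 1. By scaling we may assume $\|z\|_2=1$; the case $z=0$ is dealt with below. Now $R\le1/(1-\rho)$. Define $\alpha\in(0,\pi/2)$, $r$ and $t$ by
\[
m_*=\sqrt n\sin\alpha,\qquad r=\tan\alpha=\sqrt R,\qquad\lambda_*t=\sqrt n\cos\alpha .
\]
Since $\lambda_*a_*=n\cos^2\alpha$, the convex function $\lambda t+rm(\lambda)$ has derivative $t-ra_*/m_*=0$ at $\lambda_*$. Its value there is $\sqrt n/\cos\alpha$. Hence
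\begin{equation}\label{eq:tangent}
\lambda t+r\,m(\lambda)\ge\sqrt{n(1+R)}\qquad\mbox{for all }\lambda\ge0 .
\end{equation}

Because $\alpha$ stays away from $\pi/2$, there is $\delta\in(0,\frac14)$, depending only on $\rho$ and $\tau$, such that for $\theta\in[0,\pi/2)$
\begin{equation}\label{eq:angle}
\cos(\theta-\alpha)\ge1-4\delta\quad\Longrightarrow\quad|\tan^2\theta-R|\le\tau .
\end{equation}
Next choose $\eta\in(0,\delta]$, depending only on $\rho$ and $\delta$, such that
\begin{equation}\label{eq:eta}
(1+\delta)\big(\sqrt{1+R}-(1+r)\eta\big)>(1+\eta)\sqrt{1+(1+\delta)^2R}.
\end{equation}
This is possible since the inequality is strict at $\eta=0$ for every $R$ in the compact interval $[0,1/(1-\rho)]$.

Put $\mu_j=j\eta\sqrt n/t$ for $0\le j\le J=\lceil\sqrt{1+R}/\eta\rceil$. Let $\mathcal E$ be the event that
\begin{gather*}
|\Delta_\lambda-m(\lambda)|\le\eta\sqrt n\quad\mbox{for }\lambda=\lambda_*,\mu_1,\dots,\mu_J,\\
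\big|\|\xi\|_2^2-n\big|\le\eta n/2,\qquad|\langle\xi,z\rangle|\le\eta\sqrt n/2 .
\end{gather*}
By (\ref{eq:conc}) and the normal tail bound, $\P(\mathcal E^C)\le C'e^{-c'n}$ with $c',C'$ depending only on $\rho$ and $\tau$. Expanding the square shows that on $\mathcal E$
\begin{equation}\label{eq:xi}
1-\eta\le\frac{\|s\xi-\sqrt n\,z\|_2}{\sqrt{n(1+s^2)}}\le1+\eta\qquad\mbox{for all }s\ge0 .
\end{equation}

We first bound the cost of fitting $z$. Lagrange duality and (\ref{eq:Delta}) give
\[
\max\big\{\langle g,x\rangle:\ N(x)\le t,\ \|x\|_2\le r\big\}=\min_{\lambda\ge0}\,(\lambda t+r\Delta_\lambda).
\]
As $\Delta_\lambda$ is nonincreasing in $\lambda$, on $\mathcal E$ we have for $\mu_{j-1}\le\lambda\le\mu_j$
\[
\lambda t+r\Delta_\lambda\ge\mu_jt+r\,m(\mu_j)-(1+r)\eta\sqrt n
\stackrel{(\ref{eq:tangent})}{\ge}\sqrt n\,\big(\sqrt{1+R}-(1+r)\eta\big).
\]
The final bound also holds for $\lambda\ge\mu_J$, by the choice of $J$. So a maximizer $x_0$ has $\langle g,x_0\rangle$ at least this large.

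Apply lemma \ref{lem:gordon} in the order $\min_e\max_x$, with
\[
X=\{x:\ N(x)\le(1+\delta)t,\ \|x\|_2\le(1+\delta)r\},\qquad F=-\sqrt n\,\langle e,z\rangle .
\]
On $\mathcal E$, the point $x=(1+\delta)x_0$ satisfies, for every unit $e$,
\[
\mathcal A(x,e)\ge\langle g,x\rangle-\big\|\,\|x\|_2\,\xi-\sqrt n\,z\big\|_2>0
\]
by (\ref{eq:xi}) and (\ref{eq:eta}). Thus, except with probability $2\P(\mathcal E^C)$, no hyperplane strictly separates $\sqrt n\,z$ from the compact convex set $GX$. In other words,
\begin{equation}\label{eq:fit}
z=\Phi x\quad\mbox{for some $x$ with }N(x)\le(1+\delta)t .
\end{equation}

We next control all solutions of $\Phi x=z$. Apply lemma \ref{lem:gordon} in the order $\min_x\max_e$, with $X$ a Euclidean ball about $0$ and
\[
F=-\sqrt n\,\langle e,z\rangle+\lambda_*N(x)+m_*\|x\|_2-(1-2\eta)\sqrt{n(1+\|x\|_2^2)} .
\]
On $\mathcal E$, with $s=\|x\|_2$, (\ref{eq:Delta}) and (\ref{eq:xi}) give
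\[
\max_e\mathcal A(x,e)\ge\eta\sqrt{n(1+s^2)}-(\Delta_{\lambda_*}-m_*)s\ge\eta\sqrt n\,\big(\sqrt{1+s^2}-s\big)>0 .
\]
The failure events increase with the radius of $X$, so we may let the radius tend to infinity. Except with probability $2\P(\mathcal E^C)$, we then have
\begin{equation}\label{eq:all}
(1-2\eta)\sqrt{n(1+\|x\|_2^2)}\le\lambda_*N(x)+m_*\|x\|_2\qquad\mbox{whenever }\Phi x=z .
\end{equation}

Assume (\ref{eq:fit}) and (\ref{eq:all}), and take $c=\min\{c',\delta^2/16\}$ and $C=4C'$. By (\ref{eq:lambdastar}), $2\lambda_*\sqrt{k/n}\le\delta$. The error $h=\hat\beta-\beta$ satisfies $\Phi h=z$. By (\ref{eq:fit}) and (\ref{eq:cone}) it also satisfies
\begin{equation}\label{eq:hcost}
N(h)\le(1+\delta)t+2\sqrt k\,\|h\|_2 .
\end{equation}
Write $\|h\|_2=\tan\theta$, put $x=h$ in (\ref{eq:all}), and multiply by $\cos\theta/\sqrt n$. We get
\[
1-2\eta\le(1+\delta)\cos\alpha\cos\theta+\delta\sin\theta+\sin\alpha\sin\theta\le\cos(\theta-\alpha)+2\delta .
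\]
Now (\ref{eq:angle}) gives the claim.

For zero noise, use (\ref{eq:fit}) and (\ref{eq:all}) with any fixed unit vector $z$. Suppose that the error $h\in\ker\Phi$ is nonzero. By (\ref{eq:cone}), $N(h)\le2\sqrt k\,\|h\|_2$. Apply (\ref{eq:all}) to $x+sh$, with $x$ from (\ref{eq:fit}), and let $s\to\infty$. This gives $\sin\alpha\ge1-3\delta$, which contradicts (\ref{eq:angle}) as $\theta\to\pi/2$. So $h=0$, and part 1 is proved.

For part 2, let $p=q+\ell$, take $U_1,\dots,U_M$ from lemma \ref{lem:flat}, and set
\[
D=M^{-1/2}[\,I_q\oplus U_1,\dots,I_q\oplus U_M\,].
\]
This is an equal-norm tight frame. Its body is $Z=[-1,1]^q\times Z_W$, where $Z_W$ contains the ball of radius $\sqrt\ell/b$. On the first $q$ coordinates $S_\lambda$ is ordinary soft thresholding. Integration by parts therefore gives
\[
\nu(\lambda)=2qQ(\lambda)+\nu_W(\lambda),\qquad\psi(\lambda)=2qQ(\lambda)\,\omega(\lambda)+\psi_W(\lambda),
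\]
where the subscript $W$ refers to the frame of lemma \ref{lem:flat}, and
\[
\omega(\lambda)=1+\lambda^2-\frac{\lambda e^{-\lambda^2/2}}{\sqrt{2\pi}\,Q(\lambda)} .
\]
Here $2Q(b)=0.21009\ldots$ and
\[
\omega(b)=1+\frac\pi2-\frac{e^{-\pi/4}}{2Q(b)}=0.4006\ldots
\]
Fix $\lambda'>b$ so close to $b$ that $2Q(\lambda')>\frac15$ and $\omega(\lambda')>\frac25$. Take $q=\lfloor(n-1)/(2Q(\lambda'))\rfloor$. Then $q\le5n$, so $\ell\ge n$.

With $g'$ standard Gaussian in $\R^\ell$, we have $\psi_W(\lambda')\le\E(\|g'\|_2-\lambda'\sqrt\ell/b)_+^2$, which is exponentially small in $\ell$ by (\ref{eq:conc}). For large $n$ and all $\lambda\ge\lambda'$, lemma \ref{lem:profile}(b) applied to $W$ then gives
\[
\nu(\lambda)\le n-1+\sqrt{\ell\,\psi_W(\lambda')}<n .
\]
It follows that $\lambda_*<\lambda'$ and $\psi_*\ge\psi(\lambda')\ge(n-2)\,\omega(\lambda')$. For large $n$, the ratio $\psi_*/n$ thus exceeds a fixed number greater than $\frac25$. By (\ref{eq:R}), $R$ exceeds a fixed number greater than $\frac23$.
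\end{proof}

\begin{proof}[Proof of theorem \ref{thm:plain}]
Let $L=\max_i\|D_i\|_2\le1$, so that
\[
N(v)\le L\|D^*v\|_1\le\kappa(D)N(v)\qquad\mbox{for all }v\in\R^p .
\]
Assume (\ref{eq:quot}) and (\ref{eq:null}), and choose $x$ as in the proof of theorem \ref{thm:uniform}. Write $h=\hat\beta-\beta$ and $\sigma=\|D^*\beta-(D^*\beta)_{\max(k)}\|_1$. Since $\beta+x$ is feasible, the argument for (\ref{eq:cone}) without weights gives
\[
\|D^*h\|_1\le\|D^*x\|_1+2\sqrt k\,\|h\|_2+2\sigma .
\]
Multiplying by $L$, we obtain (\ref{eq:Nh}) with $\kappa(D)N(x)$ in place of $N(x)$ and $\sigma$ in place of $\sigma_k(\beta)$. The coefficient of $(\|z\|_2-\varepsilon)_+$ in (\ref{eq:final}) becomes $5\kappa(D)$, and the upper bound follows.

For the converse, put $\ell=p-n\ge n$ and take $W$ and $M$ from lemma \ref{lem:flat}. Let $D$ consist of $M$ copies of $I_n/\sqrt M$ on the first $n$ coordinates and $\kappa^2$ copies of $W/\kappa$ on the last $\ell$ coordinates. This frame is tight, $\kappa(D)=\kappa$, and for $x=(x',x'')\in\R^n\times\R^\ell$
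\[
M^{-1/2}\|D^*x\|_1=\|x'\|_1+\kappa N_W(x'').
\]
Split $\Phi=[A,B]$ in the same way. With probability at least $1-e^{-n/2}$, the standard bound on the norm of a Gaussian matrix gives $\|B\|\le3\sqrt{\ell/n}$. The empirical distribution of the singular values of the square matrix $A$ converges in probability to the quarter-circle law on $[0,2]$ \cite{MP}. So, with probability tending to $1$, $A$ has a singular value $s\in[8/\kappa,10/\kappa]$. Let $v,z$ be unit vectors with $Av=sz$ and $A^*z=sv$.

Take $\beta=0$, and let $\hat\beta=(x',x'')$ solve (\ref{eq:plain}) with $\varepsilon=0$. Comparing with the feasible point $(v/s,0)$, we find
\[
\frac{\kappa\sqrt\ell}{b}\|x''\|_2\le\frac{\|v\|_1}{s}\le\frac{\sqrt n}{s},
\qquad\mbox{and so}\qquad
\|Bx''\|_2\le\frac{3b}{\kappa s}\le\frac{3b}8<\frac12 .
\]
Since $Ax'+Bx''=z$, it follows that $s\langle v,x'\rangle=\langle z,Ax'\rangle\ge\frac12$. Therefore $\|\hat\beta\|_2\ge\frac1{2s}\ge\frac\kappa{20}$.
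\end{proof}

\end{document}
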